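# Annealed Regularization is Enough to Follow Unstable Equilibria in General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Follow-the-Regularized-Leader (RegFTRL) approaches an exact Nash equilibrium of a zero-sum game by annealing its regularization weight or by resetting its reference strategy. Both approaches use the fact that the regularized equilibrium attracts the iterates. In general-sum games it often repels them, and we ask what a schedule of weights and resets can achieve then. We prove that instability is not itself an obstacle. If the weight is a small power of the time remaining until the next reset, entropic RegFTRL follows the path of regularized equilibria in any finite game, provided the game Jacobian has no *real* eigenvalue at or above the current weight. Complex eigenvalues are unrestricted. When the path ends at a regular Nash equilibrium without a positive eigenvalue, repeating the schedule gives linear last-iterate convergence to it, from a start that need not be close. The condition on the equilibrium is exact: one with a positive eigenvalue is attracting for no schedule. We also give games in which annealing and resetting fail separately and succeed together.

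## 1 Introduction

Simple learning rules have long been known to miss the equilibria of general-sum games. Fictitious play cycles in the examples of Shapley (1964) and Jordan (1993). Hart & Mas-Colell (2003) showed that this failure extends to all smooth uncoupled dynamics whose only state is the current strategy profile.

In zero-sum games, regularization removes the cycles. The paper *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games*, cited below as [R], proves that RegFTRL converges linearly to a regularized equilibrium in normal-form games. It presents two alternative routes to an exact equilibrium. The *annealing approach* lowers the weight $\tau$. The *adaption approach* replaces the reference strategy by the current iterate every $N$ steps.

The regularizer in [R] is motivated as being independent of the type of game. Outside zero-sum games, however, a small weight can make the regularized equilibrium unstable for every learning rate. This suggests our question:

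> *Which equilibria can RegFTRL reach by scheduling its weight and its resets, once the regularized equilibria on the way are unstable?*

Our answer has three parts.

1. **Tracking.** One family of annealing profiles follows unstable regularized equilibria, with final error $O(1/N)$. Only real unstable or critical eigenvalues must be excluded (Theorem 1).
2. **Exact convergence.** Restarting the profile at each reset gives linear last-iterate convergence. No potential, monotonicity or Minty condition is needed, and the guarantee survives perturbations of the rewards (Theorem 2).
3. **Limits.** We characterize the regular equilibria that some schedule makes attracting (Theorem 3). We also show that neither approach suffices alone (Theorem 4).

### 1.1 Related Work

Global last-iterate guarantees for regularized learning typically rest on zero-sum or monotone structure (Pérolat et al., 2021; Sokota et al., 2023; Abe et al., 2024). Optimistic and extragradient methods cover further structured classes (Diakonikolas et al., 2021; Anagnostides et al., 2022). So & Ma (2025) prove convergence of smoothed best responses under a condition that forces imaginary eigenvalues. Our hypothesis allows eigenvalues with positive real part.

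With a uniform reference, the path we follow is the principal branch of logit quantal response equilibria (McKelvey & Palfrey, 1995). Turocy (2005) traces it centrally, using the Jacobian of the whole game. In RegFTRL, each player uses only its own payoff vector and a clock.

Memory is known to stabilize mixed equilibria *locally*. Shamma & Arslan (2005) do this in Jordan's game. Toonsi & Shamma (2025) do it for every regular completely mixed equilibrium, using filters designed for the game. Their dynamics stabilize more equilibria than ours, whereas our guarantee starts far from equilibrium and uses only a scalar schedule. Random search also finds equilibria in broad classes of games (Foster & Young, 2006; Germano & Lugosi, 2007), by testing and resampling strategies. Positive eigenvalues appear as an obstruction for optimistic exponential weights in Hadiji & Sachs (2026).

Our mechanism is *delayed loss of stability* in analytic systems (Neishtadt, 1987; Baesens, 1991). For a given parameter ramp, the delay typically ends at a buffer point, however slowly the ramp is traversed (see Neishtadt, 2026). Baer & Gaekel (2008) showed that the shape of the ramp affects the delay. We prove that one family of shapes extends it over any compact branch satisfying our spectral condition. The linear prototype is summation of the geometric series in the manner of Le Roy and Mittag-Leffler (Hardy, 1949). Iterating logit responses at changing temperatures also underlies the noisy introspection model of Goeree & Holt (2004).

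## 2 Preliminaries

### 2.1 Normal-Form Games

Player $i\in\{1,\dots,n\}$ has a finite action set $\mathcal A^i$ and a real reward function $r^i$. Profiles lie in $X=\prod_i\Delta_{\mathcal A^i}\subset\mathbb R^d$. The vector $Q^i(\pi)$ lists the expected rewards of player $i$'s actions, so $Q=(Q^i)_i$ is a polynomial map. Exploitability is
$$\mathcal E(\pi)=\sum_i\Big[\max_aQ^i(\pi)(a)-\langle\pi^i,Q^i(\pi)\rangle\Big].$$

Let $\Sigma(\pi)$ be block diagonal with blocks $\operatorname{diag}(\pi^i)-\pi^i(\pi^i)^\top$. The **game Jacobian** is
$$J(\pi)=DQ(\pi)\,\Sigma(\pi).$$

At a Nash equilibrium $\pi_*$, let $J_*$ be the restriction of $\Sigma(\pi_*)DQ(\pi_*)$ to the tangent space of the smallest face of $X$ containing $\pi_*$. The equilibrium is **regular** if all unused actions are strictly suboptimal and $J_*$ is invertible. The eigenvalues of $J_*$ are then the nonzero eigenvalues of $J(\pi_*)$. In almost every game, all equilibria are regular (Harsanyi, 1973).

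### 2.2 RegFTRL and Its Schedules

We use the entropic instance of RegFTRL, with regularizer $D_{\mathrm{KL}}(\cdot,\mu)$:
$$\pi^i_{t+1}(a)\propto\pi^i_t(a)\exp\Big\{\eta_t\Big[Q^i(\pi_t)(a)-\tau_t\ln\frac{\pi_t^i(a)}{\mu^i(a)}\Big]\Big\},\qquad\pi_0=\mu .$$
Define $\sigma_\mu(u)\in X$ by $\sigma_\mu(u)^i(a)\propto\mu^i(a)e^{u^i(a)}$. An equivalent form, which also makes sense on the boundary of $X$, is
$$\pi_t=\sigma_\mu(u_t),\qquad u_{t+1}=(1-\eta_t\tau_t)u_t+\eta_tQ(\pi_t),\qquad u_0=0.\tag{1}$$
The derivative of $u\mapsto Q(\sigma_\mu(u))$ is $J(\sigma_\mu(u))$.

A **reset** performs $\mu\leftarrow\pi_t$ and $u_t\leftarrow0$. Resets divide time into **periods**. A **schedule** specifies the reset times and numbers $\eta_t>0$, $\tau_t\ge0$ with $\eta_t\tau_t\le1$. It is fixed in advance and shared by all players.

### 2.3 Other Notations

Vector norms are Euclidean. A *positive eigenvalue* is a real eigenvalue greater than zero. Contour integrals are normalized so that $\oint dx/x=1$ around the origin. The constant $C$ may change from line to line.

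## 3 Follow the Unstable Path via Annealing

All proofs are in Appendix A.

### 3.1 Tracking the Regularized Equilibria

A regularized equilibrium with weight $\tau$ solves $\pi=\sigma_\mu(Q(\pi)/\tau)$. With constant parameters, the linearization of (1) there is $I+\eta(J-\tau I)$. Any eigenvalue $\lambda$ of $J$ with $\operatorname{Re}\lambda>\tau$ therefore causes instability for every $\eta$. Stability requires the spectrum to avoid a half-plane. We require it to avoid only a ray.

**Definition 1 (Admissibility).** A reference $\mu\in X$ is *admissible down to* $\tau>0$ if there is a continuous map $w:[0,1/\tau]\to\mathbb R^d$ such that, for every $s$,
$$w(s)=sQ(\sigma_\mu(w(s))),\qquad sJ(\sigma_\mu(w(s)))\text{ has no eigenvalue in }[1,\infty).$$
It is *admissible* if this holds for every $\tau>0$.

Since $w(0)=0$, the implicit function theorem shows that $w$ is unique. We write $\pi_\mu(\tau)=\sigma_\mu(w(1/\tau))$.

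**Algorithm 1 (RegFTRL with annealed periods).** Fix $\beta\in(0,1]$. Given $\tau>0$, $\alpha\in(0,1]$ and an integer $N\ge e^{1/\alpha^2}$, put $\varepsilon=e^{1/\alpha^2}/N$. Run (1) with
$$\tau_t=\tau\big(1+\varepsilon(N-1-t)\big)^{\alpha},\qquad\eta_t=\beta/\tau_t,\qquad 0\le t<N.\tag{2}$$
Then reset, and repeat with the same parameters.

To see why this profile helps, take $\beta=\varepsilon=1$ and the scalar recursion $u_{t+1}=(1+\lambda u_t)/\tau_t$. A constant weight produces a geometric series, which diverges when $|\lambda|>\tau$. Profile (2) produces
$$u_N=\sum_{m=1}^N\frac{\lambda^{m-1}}{\tau^m\,(m!)^\alpha}.$$
The factorials are convergence factors of a classical kind. As $\alpha\to0$, they recover the fixed point $1/(\tau-\lambda)$ for every $\lambda\notin[\tau,\infty)$. Our first theorem establishes the same effect for the nonlinear dynamics.

**Theorem 1.** *Let $\mu$ be admissible down to $\tau$. There are $\alpha_0,C>0$ such that, for $\alpha\le\alpha_0$ and $N\ge e^{1/\alpha^2}$, Algorithm 1 satisfies*
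$$\|\pi_{t+1}-\pi_\mu(\tau_t)\|\le C\alpha\Big(\frac{e^{1/\alpha^2}}{N}+e^{-\beta t/4}\Big),\qquad0\le t<N.$$
*The derivative of $\pi_{t+1}-\pi_\mu(\tau_t)$ with respect to $\mu$ obeys the same bound. Admissibility down to $\tau$ and both bounds persist, with the same constants, on a neighborhood of $(r,\mu)$.*

**Remark 1.** For fixed $\alpha$, the period ends within $O(1/N)$ of $\pi_\mu(\tau)$. If $J(\pi_\mu(\tau))$ has an eigenvalue with real part above $\tau$, the iterates spend $\Theta(N)$ steps beside unstable equilibria without leaving them.

### 3.2 Convergence to an Exact Nash Equilibrium

From here on, $t$ counts steps across all periods.

**Theorem 2.** *Let $\mu$ be admissible. Suppose that $\pi_\mu(\tau)\to\pi_*$ as $\tau\to0$, where $\pi_*$ is a regular equilibrium and $J(\pi_*)$ has no positive eigenvalue. For every sufficiently small $\tau$ there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $N\ge e^{1/\alpha^2}$, Algorithm 1 satisfies*
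$$\|\pi_t-\pi_*\|+\mathcal E(\pi_t)\le C\,2^{-t/N}\qquad\text{for all }t\ge0,$$
*with $C$ independent of $t$. The same schedule gives this rate for all rewards and initial references in a neighborhood of $(r,\mu)$, with $\pi_*$ replaced by the nearby equilibrium.*

Admissibility concerns a single curve, but it can sometimes be checked for all starting points at once. Following the notion of Moré & Rheinboldt (1973), call a game a **$P_0$ game** if, for all distinct $\pi,\hat\pi\in X$, some player with $\pi^i\ne\hat\pi^i$ has
$$\langle\pi^i-\hat\pi^i,\;Q^i(\pi)-Q^i(\hat\pi)\rangle\le0.$$
This class includes all monotone games, and in particular all two-player zero-sum games.

It also includes the **Jordan cycle** with $n\ge2$ players. Each player has two actions. Player $i<n$ earns 1 for matching player $i+1$, and player $n$ earns 1 for mismatching player 1. All other rewards are zero. Jordan's game is the case $n=3$.

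**Shapley's game** has $Q^1(\pi)=\pi^2$ and $Q^2(\pi)=\Pi\pi^1$, where $\Pi$ cyclically permutes three actions.

**Corollary 1.** *The hypotheses of Theorem 2 hold in the following cases.*

1. *The game is $P_0$, has a unique equilibrium that is regular, and $\mu$ is any interior profile. This covers every Jordan cycle.*
2. *The game is Shapley's and $\mu$ is uniform. No game near this one is $P_0$.*

*In each case, one schedule therefore converges linearly on an open set of general-sum games and starting points.*

### 3.3 What No Schedule Can Do

Call $\pi_*$ **attracting** for a schedule if there are numbers $\xi_t\to0$ such that
$$\|\pi_t-\pi_*\|\le\xi_t\|\pi_0-\pi_*\|$$
for every $\pi_0=\mu$ in some neighborhood of $\pi_*$ in $X$.

**Theorem 3.** *A regular equilibrium $\pi_*$ is attracting for some schedule if and only if $J(\pi_*)$ has no positive eigenvalue. In that case Algorithm 1 provides such a schedule. If $J_*$ has an eigenvalue whose argument is $\theta\in(0,180]$ degrees, every such schedule has a period longer than $90/\theta$.*

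**Remark 2.** Entropic extragradient is the case $\eta_t\tau_t=1$ with periods of length two. A Jordan cycle has $\theta=180/n$ and so needs a period longer than $n/2$. For $n\ge4$, no sequence of positive step sizes makes its equilibrium attracting for extragradient.

Finally, we compare the two approaches of [R] with their combination. For $c>0$, let $G_c$ consist of two independent copies of Jordan's game, with rewards multiplied by $c$ and $c/12$. Corollary 1 applies to $G_c$ from every interior start.

**Theorem 4.** *The equilibrium of $G_c$ has the following properties.*

1. ***(Adaption alone.)*** *For every $c$, it is attracting for no schedule with constant $\eta$, $\tau$ and period $N$.*
2. ***(Annealing alone.)*** *Any schedule with $\tau_t\to0$ and no resets makes it attracting for at most countably many $c$.*

## 4 Conclusion

RegFTRL does not need its regularized equilibria to be stable. A suitable annealing profile carries it through oscillatory instabilities, and resets then give linear convergence to an exact equilibrium.

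The guarantees have limits. They do not cover paths that fold back or acquire a real eigenvalue above the weight. The thresholds for $\tau$ and $\alpha$ depend on the game and the start, and we claim no polynomial bound in the size of the game. The results also assume exact feedback, since errors made on the unstable part of the path may be amplified exponentially in $N$.

## A Technical Proofs

### A.1 Tracking the Regularized Equilibria

We let the remaining time be a complex variable. On bounded sequences, the spectrum of the time shift is the whole unit disc. On bounded holomorphic functions in a wide sector, it shrinks towards $[0,1]$. This is why only real eigenvalues matter.

For $\kappa>0$, define
$$\mathcal K=\{\zeta\in\mathbb C:\operatorname{Re}\zeta>\kappa|\operatorname{Im}\zeta|\},\qquad Z=\mathcal K-\tfrac12 .$$
The set $Z$ contains the nonnegative integers, and $Z+\mathcal K\subset Z$. Let $\mathcal H$ be the Banach space of bounded holomorphic maps $Z\to\mathbb C^d$ with the supremum norm. Put $(Tf)(z)=f(z+1)$.

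**Lemma 1.** *The spectrum of $T$ lies within distance $\kappa$ of $[0,1]$.*

*Proof.* This is a standard argument for holomorphic semigroups. For $\zeta\in\mathcal K$, put $T^\zeta f=f(\cdot+\zeta)$. These operators commute and have norm at most one.

Suppose the closed disc of radius $\rho$ about $\zeta_0$ lies in $\mathcal K$. By Cauchy's estimate, the operator $f\mapsto f^{(k)}(\cdot+\zeta_0)/k!$ has norm at most $\rho^{-k}$. Hence $\zeta\mapsto T^\zeta$ is holomorphic in operator norm.

Let $x$ be in the spectrum of $T$. It is then also in the spectrum of $T$ within the commutative unital Banach algebra generated by the $T^\zeta$. By Gelfand's theorem, $x=\chi(T)$ for a multiplicative linear functional $\chi$ of norm one. The function $h(\zeta)=\chi(T^\zeta)$ is holomorphic and satisfies
$$|h|\le1,\qquad h(\zeta+\zeta')=h(\zeta)h(\zeta'),\qquad h(1)=x.$$

We may assume $x\neq0$. Differentiating the middle identity in each variable gives $h'(\zeta)h(1)=h(\zeta)h'(1)$. Together with multiplicativity, this yields $h(\zeta)=e^{-c\zeta}$ for some $c\in\mathbb C$. Letting $\zeta\to\kappa\pm\mathrm i$ in $|h|\le1$ gives $|\operatorname{Im}c|\le\kappa\operatorname{Re}c$. Thus $e^{-\operatorname{Re}c}\in[0,1]$, and
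$$|x-e^{-\operatorname{Re}c}|\le e^{-\operatorname{Re}c}\,|\operatorname{Im}c|\le\kappa.\qquad\square$$

**Lemma 2.** *Let $S,\delta,B>0$ and $\Omega=\{s\in\mathbb C:\operatorname{dist}(s,[0,S])<\delta\}$. Let $w:\Omega\to\mathbb C^d$ be holomorphic. Assume the following.*

- *The map $F$ is holomorphic, with $\|F\|\le B$, on the union of the balls $\|u-w(s)\|<\delta$, $s\in\Omega$.*
- *We have $w(s)=sF(w(s))$ on $\Omega$.*
- *The matrix $M(s)=(1-\beta)I+\beta sDF(w(s))$ satisfies $\|(I-xM(s))^{-1}\|\le B$ whenever $s\in\Omega$ and $\operatorname{dist}(x,[0,1])<\delta$.*

*Then there are $\alpha_0,C>0$, depending only on $S,\delta,B,\beta,d$, with the following property. For $\alpha\le\alpha_0$ and $\varepsilon=e^{1/\alpha^2}/N\le1$, the recursion*
$$u_0=0,\qquad u_{t+1}=(1-\beta)u_t+\beta s_tF(u_t),\qquad s_t=S\big(1+\varepsilon(N-1-t)\big)^{-\alpha}$$
*is well defined for $t<N$, and $\|u_{t+1}-w(s_t)\|\le C\alpha(\varepsilon+e^{-\beta t/4})$.*

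*Proof.* Take $\kappa=\delta/4$ in Lemma 1. The space $\mathcal H$ then depends on neither $\alpha$ nor $N$. We construct one exact orbit near the path, and show that $u_t$ approaches it before any instability begins.

**Step 1: slow variation.** Put $s(z)=S(1+\varepsilon z)^{-\alpha}$. On $Z$ we have $\operatorname{Re}(1+\varepsilon z)\ge\frac12$, so
$$|s(z)|\le2^\alpha S,\qquad|\arg s(z)|\le2\alpha,\qquad|s(z+1)-s(z)|\le4S\alpha\varepsilon .$$
For small $\alpha$, the set $s(Z)$ therefore lies in the $\delta/2$-neighborhood of $[0,S]$, which is convex. Define
$$W(z)=w(s(z)),\qquad\mathbf M(z)=M(s(z)),\qquad R_x(z)=(I-x\mathbf M(z))^{-1}.$$
Put $R_x^+(z)=R_x(z+1)$ and $\Delta=TW-W$. The matrix functions act on $\mathcal H$ by multiplication, and $TR_x=R_x^+T$. Since $\|w\|\le(S+\delta)B$, Cauchy's estimates give
$$\|\mathbf M\|\le C,\qquad\|\Delta\|\le C\alpha\varepsilon,\qquad\|R_x^+-R_x\|\le C\alpha\varepsilon,\tag{3}$$
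uniformly in $x$.

**Step 2: a right inverse for $I-\mathbf MT$.** Let $\Gamma$ be the positively oriented boundary of the $\delta/2$-neighborhood of $[0,1]$. By Lemma 1, it surrounds the spectrum of $T$. Hence $\|(x-T)^{-1}\|\le C$ on $\Gamma$, and $\oint_\Gamma(x-T)^{-1}dx=I$. Set
$$P=\oint_\Gamma R_x\,(x-T)^{-1}\,dx .$$
Using $(I-x\mathbf M)R_x=I$, we compute
$$(I-\mathbf MT)R_x=I+\mathbf MR_x(x-T)-\mathbf M(R_x^+-R_x)T .$$
Multiply on the right by $(x-T)^{-1}$ and integrate over $\Gamma$. The first term gives $I$. The second gives zero, because $R_x$ is holomorphic in $x$ on and inside $\Gamma$. The third has norm at most $C\alpha\varepsilon$ by (3).

Thus $(I-\mathbf MT)P=I+E$, with $\|E\|\le\frac12$ for small $\alpha$. The operator $G=P(I+E)^{-1}$ satisfies
$$(I-\mathbf MT)G=I,\qquad\|G\|\le C.$$

**Step 3: an exact orbit.** We seek $V=W+f\in\mathcal H$ with
$$V(z)=(1-\beta)V(z+1)+\beta s(z)F(V(z+1)).\tag{4}$$
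Define
$$H(y)=\beta s\,[F(W+y)-F(W)-DF(W)y].$$
Then $H(0)=0$. By Cauchy's estimates, $H$ is $C\rho$-Lipschitz on the ball of radius $\rho\le\delta/2$ in $\mathcal H$.

Since $TV=W+\Delta+Tf$ and $W=sF(W)$, equation (4) is equivalent to
$$(I-\mathbf MT)f=\mathbf M\Delta+H(\Delta+Tf).$$
It suffices to find a fixed point of $f\mapsto G[\mathbf M\Delta+H(\Delta+Tf)]$.

Choose $C_1$ with $\|G\mathbf M\Delta\|\le C_1\alpha\varepsilon$. On the ball $\|f\|\le2C_1\alpha\varepsilon$, the nonlinear term has norm $O(\alpha^2\varepsilon^2)$ and Lipschitz constant $O(\alpha\varepsilon)$. For small $\alpha$, the map is therefore a contraction of this ball into itself. This gives a solution of (4) with $\|V-W\|\le C\alpha\varepsilon$.

**Step 4: the actual orbit.** Put $v_t=V(N-t)$ for $0\le t\le N$. By (4), $v_t$ obeys the same recursion as $u_t$. Both $v_t$ and $v_{t+1}$ lie within $C\alpha\varepsilon$ of $w(s_t)$. Moreover $s(N)\le Se^{-1/\alpha}\le S\alpha$, so
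$$\|u_0-v_0\|\le Bs(N)+C\alpha\varepsilon\le C_2\alpha.$$

The map $F$ is $\Lambda$-Lipschitz on the ball of radius $\delta/2$ about $w(s_t)$, where $\Lambda=2B/\delta$. If $\|u_t-v_t\|\le C_2\alpha$ and $\alpha$ is small, both points lie in this ball. In that case
$$\|u_{t+1}-v_{t+1}\|\le\ell_t\|u_t-v_t\|,\qquad\ell_t=1-\beta+\beta\Lambda s_t .$$

The indices with $\Lambda s_t>\frac12$ form a final segment of some length $m$. Each of them satisfies
$$\varepsilon(N-t)\le1+\varepsilon(N-1-t)<(2\Lambda S)^{1/\alpha}.$$
Hence $m/N\le(2\Lambda S)^{1/\alpha}e^{-1/\alpha^2}$, which tends to zero with $\alpha$.

Before this segment we have $\ell_t\le e^{-\beta/2}$, and within it we have $\ell_t\le e^{\Lambda S}$. Take $\alpha$ so small that
$$-\beta(N-m)/2+\Lambda Sm\le-\beta N/4 .$$
Then $\ell_0\cdots\ell_{t-1}\le e^{-\beta t/4}$ for every $t\le N$. Induction gives $\|u_t-v_t\|\le C_2\alpha e^{-\beta t/4}$, and the lemma follows. $\square$

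**Proof of Theorem 1.** Put $S=1/\tau$, $\vartheta=(r,\mu)$ and $F_\vartheta(u)=Q(\sigma_\mu(u))$. Denote the given parameter by $\vartheta_0$. At $\vartheta_0$, the normalizing sums in $\sigma_\mu(u)$ are positive for real $u$. So $F$ and $\sigma$ are jointly holomorphic on a complex neighborhood of the compact set $\{\vartheta_0\}\times w([0,S])$.

Admissibility makes $I-sDF(w(s))$ invertible on $[0,S]$. By the holomorphic implicit function theorem and local uniqueness, $w$ extends holomorphically to a complex neighborhood of $[0,S]\times\{\vartheta_0\}$. The extension is real for real arguments.

For $x\in(0,1]$, the matrix $I-xM(s)$ is singular exactly when $sJ$ has the eigenvalue
$$1+\frac{1/x-1}{\beta}\ge1.$$
Admissibility excludes this, and at $x=0$ the matrix is $I$. By compactness, the hypotheses of Lemma 2 hold with common constants $\delta,B$ for all $\vartheta$ in a complex polydisc about $\vartheta_0$. The same eigenvalue computation shows that nearby games and references are admissible down to $\tau$.

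With profile (2), recursion (1) is the recursion of Lemma 2. The maps $\sigma_\mu$ are uniformly Lipschitz near $w([0,S])$, so the first bound holds throughout the polydisc. The difference $\pi_{t+1}-\pi_\mu(\tau_t)$ is holomorphic in $\vartheta$ there. Cauchy's estimate gives the derivative bound on the polydisc of half the radius. $\square$

### A.2 Convergence to an Exact Nash Equilibrium

**Lemma 3.** *Let $\pi_*$ be regular, and suppose $J(\pi_*)$ has no positive eigenvalue. There are $\rho,\bar\tau>0$ such that every reference in*
$$U=\{\mu\in X:\|\mu-\pi_*\|\le\rho\}$$
*is admissible, and $\mu\mapsto\pi_\mu(\tau)$ is $\frac14$-Lipschitz on $U$ for all $\tau\le\bar\tau$.*

*Proof.* For each player, choose an action $b_i$ used by $\pi_*$. For $a\ne b_i$, use the coordinates $x_a=\pi^i(a)/\pi^i(b_i)$. Let $m$ and $x^*$ be the coordinates of $\mu$ and $\pi_*$. Put $q_a(x)=Q^i(\pi)(a)-Q^i(\pi)(b_i)$.

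The differential of this chart sends $\Sigma(\pi)y$ to $(x_a(y_a-y_{b_i}))_a$. Hence $\operatorname{diag}(x)Dq(x)$ has the same nonzero eigenvalues as $J(\pi)$. At $x^*$, its block on the used actions represents $J_*$.

The regularized equilibrium equations can be written as
$$\frac{\tau\ln(x_a/m_a)-q_a(x)}{1+\tau}=0\quad(a\text{ used}),\qquad x_a-m_ae^{q_a(x)/\tau}=0\quad(a\text{ unused}).\tag{5}$$
Near $x^*$, the unused actions have $q_a\le-\gamma$ for some $\gamma>0$. So the left sides of (5), and their derivatives in $(x,m)$, extend continuously to $\tau\in[0,\infty]$.

The point $x=m=x^*$ solves (5) for every $\tau$. The derivative in $x$ there is block triangular, with diagonal blocks
$$\operatorname{diag}(x^*_{\mathrm{used}})^{-1}\,\frac{\tau I-J_*}{1+\tau}\qquad\text{and}\qquad I .$$
These are invertible on the compact interval $[0,\infty]$. The implicit function theorem gives a solution $x(m,\tau)$ for $m$ in one fixed neighborhood of $x^*$. Both $x$ and $\partial_mx$ are jointly continuous, and (5) shows that $x\geq0$ when $m\geq0$. The corresponding profiles $\pi$ define a continuous solution $w(s)=sQ(\pi)$ of the equation in Definition 1.

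At $\tau=0$, system (5) does not involve $m$. Hence $\partial_mx\to0$ as $\tau\to0$, uniformly on a compact neighborhood. This gives the Lipschitz claim.

It remains to exclude eigenvalues $\lambda\ge\tau$. In $\lambda I-\operatorname{diag}(x)Dq(x)$, divide the used rows by $1+\lambda$ and the unused rows by $\lambda$. For unused $a$,
$$x_a/\lambda\le m_ae^{-\gamma/\tau}/\tau\le m_a/\gamma .$$
As $m\to x^*$, the scaled matrix therefore approaches a block triangular matrix with diagonal blocks $(\lambda I-J_*)/(1+\lambda)$ and $I$. The convergence is uniform over $\lambda\ge\tau>0$. The limiting matrices extend to a compact family of invertible matrices indexed by $\lambda\in[0,\infty]$. So the scaled matrix is invertible once $\rho$ is small. $\square$

**Proof of Theorem 2.** Take $U,\rho,\bar\tau$ from Lemma 3. Let $\tau\le\bar\tau$ be small enough that $\|\pi_\mu(\tau)-\pi_*\|\le\rho/4$. Let $\Phi:X\to X$ send the reference of a period to its last iterate.

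Cover the compact set $U\cup\{\mu\}$ by finitely many neighborhoods from Theorem 1. On this set, $\Phi$ and its derivative are within $C\alpha$ of $\nu\mapsto\pi_\nu(\tau)$ and its derivative. Thus, for small $\alpha$, we have $\|\Phi(\mu)-\pi_*\|\le\rho/3$, and $\Phi$ is $\frac13$-Lipschitz on the convex set $U$.

If the reference is $\pi_*$, then each $u_t^i$ is constant on the support of $\pi_*^i$, by induction. Every iterate then equals $\pi_*$. So $\Phi(\pi_*)=\pi_*$, and
$$\|\pi_{kN}-\pi_*\|\le\rho\,3^{-k}\qquad(k\ge1).$$
Each intermediate iterate is a smooth function of its period's reference, and this function fixes $\pi_*$. Therefore
$$\|\pi_{kN+j}-\pi_*\|\le C\|\pi_{kN}-\pi_*\|\qquad(0\le j<N).\tag{6}$$
Since $\mathcal E$ is Lipschitz and vanishes at $\pi_*$, the rate follows.

Now fix the schedule. The map $\Phi$ depends smoothly on the rewards. After a small perturbation of $(r,\mu)$, it is still $\frac12$-Lipschitz on $U$, and it maps both $U$ and the initial reference into $U$. The regular equilibrium persists in $U$, by the implicit function theorem on its face and the strict suboptimality of unused actions. It is fixed by the perturbed map, so the same argument applies. $\square$

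**Proof of Corollary 1.** (1) Suppose $J(\pi)y=\lambda y$ with $\lambda>0$ and real $y\ne0$. Put $v=\Sigma(\pi)y$. Then $v\ne0$, $DQ(\pi)v=\lambda y$, and $\pi+hv\in X$ for small $h>0$. The blocks of $\Sigma$ are positive semidefinite, so $\langle v^i,y^i\rangle>0$ whenever $v^i\ne0$. For all such players,
$$\langle hv^i,\;Q^i(\pi+hv)-Q^i(\pi)\rangle=h^2\lambda\langle v^i,y^i\rangle+O(h^3)>0 .$$
This contradicts the $P_0$ property. Thus $J$ has no positive eigenvalue anywhere on $X$.

Consider the equation $w'=(I-sJ)^{-1}Q$ with $w(0)=0$, where $J$ and $Q$ are evaluated at $\sigma_\mu(w)$. Its right side is smooth, and it is bounded for bounded $s$ because $X$ is compact. So the solution exists for all $s\ge0$. The derivative of $w-sQ(\sigma_\mu(w))$ vanishes along it, which proves admissibility.

Each $\pi^i_\mu(\tau)$ maximizes $\langle p,Q^i\rangle-\tau D_{\mathrm{KL}}(p,\mu^i)$. Comparison with pure strategies gives
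$$\mathcal E(\pi_\mu(\tau))\le\tau\sum_i\max_a\ln\frac1{\mu^i(a)} .$$
Hence the path converges to the unique equilibrium.

In a Jordan cycle, let $p_i$ be the probability of player $i$'s first action, with indices taken cyclically. If these probabilities change by $h_i$, player $i$'s inner product is $\pm2h_ih_{i+1}$, with the minus sign only for $i=n$. If it were positive for every player who moves, then all players would move. The product of the $n$ terms would then be negative, a contradiction. So the game is $P_0$.

If an equilibrium had $p_{i+1}\ne\frac12$, player $i$ would play a pure action, and hence so would every player. No pure profile is an equilibrium, so the uniform profile is the only one. There $J_*$ is one half of a signed cyclic permutation matrix, and its eigenvalues are the solutions of $(2\lambda)^n=-1$. In particular, the equilibrium is regular. Positive scaling and independent unions preserve the $P_0$ property, uniqueness and regularity, which covers $G_c$.

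(2) The uniform profile is an equilibrium, so its path is constant. On the tangent space, $J_*^2=\frac19\operatorname{diag}(\Pi,\Pi)$, and the eigenvalues of $\Pi$ there are the nonreal cube roots of unity. Thus $J_*$ is invertible and has no real eigenvalue, as required.

For a small tangent vector $v\ne0$, move the two players by $v$ and $v+\Pi v$. Both inner products in the $P_0$ condition equal $\|v\|^2/2>0$. These strict inequalities persist in nearby games. $\square$

### A.3 What No Schedule Can Do

The smallest face containing $\pi_*$ is invariant under RegFTRL. On it, use the coordinates $y_a=\ln x_a$, and write $\beta_t=\eta_t\tau_t$. Within one period,
$$y_{t+1}=(1-\beta_t)y_t+\beta_ty_0+\eta_tq(e^{y_t}).$$
At the equilibrium, the derivative of $y\mapsto q(e^y)$ is similar to $J_*$. On an eigenvector with eigenvalue $\lambda$, the derivative of $y_0\mapsto y_t$ acts as multiplication by $p_t(\lambda)$, where
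$$p_0=1,\qquad p_{t+1}=(1-\beta_t+\eta_t\lambda)\,p_t+\beta_t.\tag{7}$$
The factors from successive periods multiply. If $\pi_*$ is attracting, the accumulated factor must tend to zero.

**Proof of Theorem 3.** Suppose there is no positive eigenvalue. Then Theorem 2 applies with $\mu=\pi_*$. The contraction on $U$ in its proof, together with (6), shows that $\pi_*$ is attracting.

Conversely, (7) shows that $p_t$ is a polynomial of degree at most $t$, with nonnegative coefficients and constant term one. If $\lambda>0$, every factor is at least one, so $\pi_*$ is not attracting.

Finally, suppose $\lambda$ has argument $\theta$ degrees and all periods have length at most $90/\theta$. Every power of $\lambda$ that occurs has nonnegative real part. Hence $\operatorname{Re}p_t(\lambda)\ge1$ in every period, and again $\pi_*$ is not attracting. $\square$

**Proof of Theorem 4.** Put $\omega=(1+\mathrm i\sqrt3)/2$. The equilibrium of $G_c$ has the eigenvalues $c\omega/2$ and $c\omega/24$.

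(1) It suffices to find an eigenvalue with $|p_N|\ge1$. If $\tau=0$, then $|p_N|=|1+\eta\lambda|^N>1$ for both. Otherwise put $\beta=\eta\tau$, $z=\lambda/\tau$ and $\varrho=1+\beta(z-1)$. Solving (7) gives
$$p_N=\varrho^N+\beta\sum_{j<N}\varrho^j=\frac{z\varrho^N-1}{z-1}=\mathbb E\big[1+z+\dots+z^Y\big],\qquad Y\sim\operatorname{Bin}(N,\beta).$$
The two eigenvalues have ratio 12, so one of them satisfies $|z|\ge4$ or $|z|\le\frac13$.

If $|z|\ge4$, then $\operatorname{Re}z\ge2$ and $|\varrho|-1\ge\beta$. Therefore
$$|p_N|\ge|\varrho|^N-\beta\,\frac{|\varrho|^N-1}{|\varrho|-1}\ge1 .$$

If $|z|\le\frac13$, we use that the coefficient $\Pr(Y\ge k)$ of $z^k$ is nonincreasing in $k$. This gives
$$\operatorname{Re}p_N\ge1+\Pr(Y\ge1)\Big(\frac{|z|}2-\frac{|z|^2}{1-|z|}\Big)\ge1 .$$

(2) Fix $a>0$, and choose $t$ such that $\tau_j\le a/2$ for all $j\ge t$. On the half-plane $\operatorname{Re}\lambda>a$, the functions $\varrho_j=1+\eta_j(\lambda-\tau_j)$ satisfy $|\varrho_j|\ge1+\eta_ja/2$. The series
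$$h(\lambda)=\sum_{j\ge t}\frac{\eta_j\tau_j}{\varrho_t\cdots\varrho_j}$$
is dominated by the telescoping series
$$\sum_{j\ge t}\frac{\eta_ja/2}{\prod_{l=t}^j(1+\eta_la/2)}\le1.$$
So $h$ is holomorphic on this half-plane.

By (7), $p_{k+1}/(\varrho_t\cdots\varrho_k)\to p_t+h$ as $k\to\infty$. Since $|\varrho_j|\ge1$, the convergence $p_k(\lambda)\to0$ forces $(p_t+h)(\lambda)=0$. The function $p_t+h$ is holomorphic and is positive for real $\lambda>a$, so it has at most countably many zeros. Taking $a=1,\frac12,\frac13,\dots$ shows that $p_k(c\omega/2)\to0$ for at most countably many $c>0$. $\square$
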